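\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{claim}[lemma]{Claim}
\newtheorem{definition}[lemma]{Definition}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}
\def\G{{\mathfrak G}}
\def\Z{{\mathbb Z}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\cB{{\mathcal B}}
\def\cE{{\mathcal E}}
\def\cL{{\mathcal L}}
\def\cS{{\mathcal S}}
\def\cT{{\mathcal T}}
\def\<{\langle}
\def\>{\rangle}
\def\eps{\varepsilon}
\DeclareMathOperator*{\avg}{avg}

\title{Synchronizing Finite Groups on Grids in Linear Time,\\ down to the Finite-Volume Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each vertex of the box $\{1,\dots,n\}^d$, $d\ge2$, carries an unknown uniform element of a finite group, and each edge carries a noisy observation of the ratio of its endpoints. With probability $\lambda$ the noise follows a fixed conjugation-invariant law with nonvanishing Fourier transform, and otherwise it is uniform. Binary symmetric noise is the basic example.

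We prove that the statistical and computational thresholds of this problem coincide. Suppose that at some $\lambda_0$, with unlimited computation, the observations in the box allow one to estimate the ratio between two random vertices better than chance, along a subsequence of $n$. Then at every $\lambda>\lambda_0$ this can be done in linear time, without side information. For all but countably many $\lambda$, the Bayes error converges and linear-time algorithms come arbitrarily close to it. Above the threshold, a two-dimensional slab of bounded thickness already permits recovery. We do not determine whether this threshold equals the one for an observer who sees the whole infinite grid.
\end{abstract}

\section{Introduction}

Attach to every vertex $x$ of $\Z^d$ an unknown element $\theta_x$ of a group $\G$, and observe on every edge $(x,y)$ a corrupted copy $Y_{xy}$ of $\theta_x^{-1}\theta_y$. Synchronization is the task of estimating $\theta_x^{-1}\theta_y$ when $x$ and $y$ are far apart. We take $\G$ finite and the $\theta_x$ independent and uniform. Here are two cases to keep in mind.

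\begin{example}\label{ex:signs}
$\G=\{+1,-1\}$, and each product $\theta_x\theta_y$ is reported with the wrong sign with probability $p=(1-\lambda)/2$.
\end{example}

\begin{example}\label{ex:perm}
$\G$ is a symmetric group, and $Y_{xy}$ is a proposed matching between the features of two neighboring images. It is the true matching with probability $\lambda$, and a uniformly random one otherwise.
\end{example}

Three lines of work bear on the computational side of this problem.

\noindent\emph{Recovery at low noise.} Abbe, Massouli\'e, Montanari, Sly and Srivastava \cite{AMMSS} introduced the grid problem. They proved that recovery is possible at small noise for all compact matrix groups when $d\ge3$, and gave an efficient multiscale algorithm for signs when $d=2$. Garban and Spencer \cite{GS} used their estimator to prove continuous symmetry breaking in disordered magnets. These arguments need the noise to be small. Impossibility bounds are proved in \cite{AMMSS,AB,PW}, and no formula for the threshold is known.

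\noindent\emph{Dense graphs.} On the complete graph, Perry, Wein, Bandeira and Moitra \cite{PWBM} predict for several finite groups a range of noise levels in which recovery is possible but computationally hard.

\noindent\emph{Side information.} El Alaoui and Montanari \cite{EM} showed that local algorithms are nearly optimal on amenable graphs if a small fraction of the labels is revealed. Revealed labels remove the need to carry information over long distances. El Alaoui \cite{EA} asked whether synchronization on $\Z^d$ can be done efficiently up to the information-theoretic limit. For signs, he gave a renormalization algorithm that uses additional symmetry-preserving observations. Its analysis assumes a regularity property of the free energy, and its threshold is defined differently from that of \cite{AMMSS}.

We study his question for the finite problem that an algorithm receives:
\begin{quote}
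\emph{If the observations in a large box determine $\theta_x^{-1}\theta_y$ better than chance for a random pair $x,y$, can such an estimate be computed efficiently?}
\end{quote}
For every finite group, every $d\ge2$, and the noise laws of Section~\ref{sec:results}, which include both examples, we prove the following.
\begin{description}
\item[Linear time.] The answer is yes whenever $\lambda$ is strictly above the threshold for recovery in boxes. No side information or unproved assumption is used.
\item[Optimal accuracy.] Outside a countable set of $\lambda$, the Bayes error converges as the box grows, and linear-time algorithms approach it. Its limit is either trivial or as small as if all labels far from $x$ and $y$ were revealed.
\item[Slabs.] Above the same threshold, recovery is possible within a two-dimensional slab of bounded thickness.
\end{description}
We do not treat continuous groups or the threshold value itself. Nor do we prove that the threshold in boxes equals that of \cite{AMMSS}, whose estimators may read arbitrarily distant observations.

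The difficulty is to turn a small correlation into a nearly certain estimate, which can then be renormalized. In percolation such steps rely on the FKG inequality and on a small increase of the parameter, as in \cite{GM}. Our posterior is a spin glass and lacks the FKG property. We spend the small increase of $\lambda$ in two other ways.

First, it lets us imitate an independent repetition of any estimator, at a cost that does not depend on how much data the estimator reads. This is done by analytic continuation in a noise parameter, a device related to population recovery \cite{MS}. Second, it turns an estimator that is usually accurate into a short list that contains the truth with exponentially high probability. This uses reverse hypercontractivity \cite{Bor,MOS}, in the spirit of the blowing-up method \cite{AGK,LHV}. The lists bound the number of possible domain walls, and the imitated repetitions rule out each of them.

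Section~\ref{sec:results} states the theorems. Section~\ref{sec:bayes} constructs block spins from the posterior, and Section~\ref{sec:margin} develops the two tools. Section~\ref{sec:walls} contains the main argument, and Section~\ref{sec:proofs} deduces the theorems. Three auxiliary lemmas are proved in the appendices.

\medskip
\noindent{\bf Notations.} We write $\|x\|$ for the $\ell^\infty$ norm, $B(x,r)$ for the closed ball in $\Z^d$, and $\Lambda_n=\{1,\dots,n\}^d$. An edge $(x,y)$ points in a positive coordinate direction, and $x$ is its \emph{base}. The observations with both endpoints in $\Lambda$ form $Y_\Lambda$. For complex $m\times m$ matrices, $\<M,M'\>={\rm Re}\,{\rm Tr}(M{M'}^*)/m$, $|M|^2=\<M,M\>$, and $\|M\|_p=(\E|M|^p)^{1/p}$. A \emph{contraction} has operator norm at most one; multiplying by it does not increase $|\cdot|$.

\section{Main results}\label{sec:results}

Let $d\ge2$ and let $\G$ be a finite group. Throughout, $\nu$ is a probability measure on $\G$ such that
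\begin{equation}\label{eq:assume}
\nu(ghg^{-1})=\nu(h)\ \text{ for all }g,h,\qquad
\text{and the matrix }\big(\nu(hg^{-1})\big)_{h,g\in\G}\text{ is invertible.}
\end{equation}
For $\lambda\in(0,1]$ put $\nu_\lambda=\lambda\nu+(1-\lambda){\rm Unif}(\G)$. The observations at \emph{level} $\lambda$ are
\[
Y_{xy}=\theta_x^{-1}Z_{xy}\theta_y ,
\]
where the $\theta_x$ are uniform, the $Z_{xy}$ have law $\nu_\lambda$, and all are independent. In both examples $\nu$ is the point mass at the identity.

Observations at level $\lambda$ can be \emph{thinned} to level $\lambda'<\lambda$: keep each with probability $\lambda'/\lambda$, and otherwise replace it by an independent uniform element.

Fix a nontrivial irreducible unitary representation $\pi$ of $\G$. Let $\Gamma=\pi(\G)$, $\Theta_x=\pi(\theta_x)$ and $X_{xy}=\Theta_x^*\Theta_y$. Define
\[
\tau_\Lambda(x,y;\lambda)=\E\big|\E[X_{xy}\mid Y_\Lambda]\big|^2,\qquad
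M_n(\lambda)=\avg_{x,y\in\Lambda_n}\tau_{\Lambda_n}(x,y;\lambda).
\]
The least mean square error for estimating $X_{xy}$ from $Y_\Lambda$ is $1-\tau_\Lambda(x,y;\lambda)$. Hence $\tau$ is nondecreasing in $\Lambda$ and, by thinning, in $\lambda$.

\begin{definition}
The threshold for recovery in boxes is
\[
\lambda_\pi=\inf\{\lambda:\ \limsup_{n\to\infty}M_n(\lambda)>0\},\qquad \inf\emptyset=1.
\]
\end{definition}

Nothing is lost by treating one representation at a time. By Plancherel's formula, the mean $\chi^2$ divergence between the posterior of $\theta_x^{-1}\theta_y$ and the uniform law is the sum of $(\dim\pi)^2\tau_\Lambda(x,y;\lambda)$ over nontrivial $\pi$. Below $\min_\pi\lambda_\pi$, this posterior is therefore asymptotically uniform for a random pair in the box.

Our benchmark is an observer who is told all distant labels. Set
\begin{equation}\label{eq:xi}
\xi_x^\rho=\E[\Theta_x\mid Y,\theta_{B(x,\rho)^c}],\qquad
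q_\rho(\lambda)=\E|\xi_x^\rho|^2,\qquad q(\lambda)=\lim_{\rho\to\infty}q_\rho(\lambda).
\end{equation}
The function $q$ is nondecreasing, and $q(\lambda-)$ denotes its left limit. Lemma~\ref{lem:basic} shows that, as $\|x-y\|\to\infty$, no estimator of $X_{xy}$ has error below $1-q(\lambda)^2-o(1)$.

\begin{theorem}\label{thm:alg}
Assume \eqref{eq:assume}, and let $\lambda>\lambda_\pi$. Then $q(\lambda-)>0$. For every $\eta>0$ there are a constant $L$ and a randomized algorithm which, given $Y_{\Lambda_n}$, outputs matrices $(T_x)_{x\in\Lambda_n}$ in time at most $Ln^d$, such that
\[
\E|T_x^*T_y-X_{xy}|^2\le1-q(\lambda-)^2+\eta
\]
for all $x,y$ at distance at least $L$ from each other and from $\Z^d\setminus\Lambda_n$.
\end{theorem}

Index arithmetic, look-ups in fixed finite tables and draws from fixed finite distributions have unit cost. The tables and $L$ depend on $\G,\nu,\pi,d,\lambda,\eta$. Our proof gives no explicit bound on their size.

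\begin{theorem}\label{thm:limit}
Assume \eqref{eq:assume}. If $\lambda<\lambda_\pi$, then $M_n(\lambda)\to0$. If $\lambda>\lambda_\pi$, then
\[
0<q(\lambda-)^2\le\liminf_{n\to\infty}M_n(\lambda)\le\limsup_{n\to\infty}M_n(\lambda)\le q(\lambda)^2 .
\]
In particular, outside a countable set of $\lambda$ the Bayes error $1-M_n(\lambda)$ converges, and for each $\eta>0$ a linear-time algorithm has asymptotic average error within $\eta$ of it.
\end{theorem}

\begin{theorem}\label{thm:slab}
Assume \eqref{eq:assume}, and let $d\ge3$, $\lambda>\lambda_\pi$ and $\eta>0$. There is $L$ such that the slab $\Sigma=\Z^2\times\{-L,\dots,L\}^{d-2}$ satisfies
\[
\tau_\Sigma(x,y;\lambda)\ge q(\lambda-)^2-\eta
\]
for all $x,y\in\Z^2\times\{0\}^{d-2}$ with $\|x-y\|\ge L$.
\end{theorem}

\begin{remark}
In both examples $\lambda_\pi<1$, as one sees by applying Lemma~\ref{lem:decode} to the raw observations. Also, $\lambda>\lambda_\pi$ implies weak recovery in the sense of \cite{AMMSS}. Indeed, an element $\hat g$ maximizing $\<\pi(\hat g),\E[X_{xy}\mid Y]\>$ has $\E\<\pi(\hat g),X_{xy}\>\ge\tau_{\Z^d}(x,y;\lambda)$. This mean would vanish if $\theta_x\hat g\theta_y^{-1}$ were uniform.
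\end{remark}

\section{The posterior and its block spins}\label{sec:bayes}

On a finite graph the posterior is proportional to $\prod_{(x,y)}\nu_\lambda(\theta_xY_{xy}\theta_y^{-1})$. This is a spin glass on the Nishimori line \cite{Nis}. Example~\ref{ex:signs} gives the random bond Ising model. There $q$ is the spontaneous magnetization under plus boundary conditions, and $M_n$ is the mean squared magnetization of a box with free boundary conditions.

The law of $(\theta,Y)$ has two symmetries:
\begin{itemize}
\item \emph{Gauge transformations} $\theta_x\mapsto\theta_xh_x$, $Y_{xy}\mapsto h_x^{-1}Y_{xy}h_y$, which leave $Z$ unchanged.
\item \emph{Global shifts} $\theta_x\mapsto g\theta_x$ with $Y$ fixed, which conjugate $Z$ by $g$.
\end{itemize}
By the first symmetry and the Markov property, $\chi_x^\rho:=\xi_x^\rho\Theta_x^*$ depends only on $Z$ on the edges touching $B(x,\rho)$. By the second, the means of $\chi_x^\rho$ and $\chi_x^\rho\chi_x^{\rho*}$ commute with $\Gamma$. Schur's lemma and a computation of traces give
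\begin{equation}\label{eq:schur}
\E\chi_x^\rho=\E[\chi_x^\rho\chi_x^{\rho*}]=q_\rho I .
\end{equation}
Let $\cT=\bigcap_\rho\sigma(Y,\theta_{B(0,\rho)^c})$. By backward martingale convergence, $\xi_x^\rho\to\xi_x:=\E[\Theta_x\mid\cT]$ almost surely and in $L^2$. We set $\xi_x=0$ where the limit does not exist. A global shift by $g$ then multiplies $\xi_x$ on the left by $\pi(g)$.

\begin{lemma}\label{lem:basic}
(i) If $f=\E[X_{xy}\mid Y_\Lambda]$ with $\Lambda$ finite, then $\E[f\mid\theta]=\tau_\Lambda(x,y;\lambda)X_{xy}$.

(ii) As $\|x-y\|\to\infty$, we have $\limsup\tau_{\Z^d}(x,y;\lambda)\le q^2$ and $\E|\xi_x^*\xi_y-X_{xy}|^2\to1-q^2$. In particular, $q(\lambda)>0$ for $\lambda>\lambda_\pi$.
\end{lemma}

\begin{proof}
Gauge symmetry gives $f(Y)=\Theta_x^*f(Z)\Theta_y$. As above, $\E f(Z)$ is a multiple of $I$. Its normalized trace is that of $\E[fX_{xy}^*]=\E[ff^*]$. This proves (i).

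Let $\|x-y\|>2\rho+2$. Given $Y$ and the labels outside $B(x,\rho)\cup B(y,\rho)$, the labels in the two balls are independent. The conditional mean of $X_{xy}$ is therefore $\xi_x^{\rho*}\xi_y^\rho$. Its second moment is $q_\rho^2$, by \eqref{eq:schur} and the independence of $\chi_x^\rho$ and $\chi_y^\rho$. So $\tau_{\Z^d}(x,y;\lambda)\le q_\rho^2$ and $\E|\xi_x^{\rho*}\xi_y^\rho-X_{xy}|^2=1-q_\rho^2$. Now let $\rho\to\infty$.
\end{proof}

Call $\lambda\in(0,1)$ \emph{regular} if every bounded $\cT$-measurable function that is invariant under global shifts equals a function of $Y$ almost surely. The next lemma is an instance of the area theorem of coding theory \cite{MMRU}; it is proved in Appendix~\ref{app:regular}.

\begin{lemma}\label{lem:regular}
Almost every $\lambda\in(0,1)$ is regular.
\end{lemma}

At a regular level, the data determine the field $\xi$ up to one element of $\Gamma$. Near each vertex $x$ we can thus compute a \emph{template} for $\xi$. The unknown element that carries the template to $\xi$ is the \emph{block spin} $\sigma_x$.

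We need two levels $\lambda_1<\lambda_2$, with $Y^{(1)}$ thinned from $Y^{(2)}$. Superscripts $(i)$ indicate the level, and $q_i=q(\lambda_i)$.

\begin{lemma}\label{lem:spins}
Let $\lambda_2$ be regular and $\delta>0$. There are integers $\rho$, $r_0$ and $R_0>\rho+r_0$, and translation covariant families of
\begin{itemize}
\item contractions $\phi_{x,z}$, $z\in B(x,r_0)$, determined by $Y^{(2)}$ in $B(x,R_0)$,
\item elements $\sigma_x\in\Gamma$, determined by $(\theta,Y^{(2)})$ in $B(x,R_0)$,
\end{itemize}
with the following property. Put
\[
\zeta_z=\xi_z^{(1),\rho},\qquad
s_x=\avg_{z\in B(x,r_0)}\Theta_z\phi_{x,z}^*,\qquad
\omega_x=\avg_{z\in B(x,r_0)}\zeta_z\phi_{x,z}^* .
\]
Then each of the following is at most $\delta$:
\[
\E|\sigma_x\phi_{x,x}-\xi_x^{(2)}|,\qquad \E|s_x-q_2\sigma_x|,\qquad
\E|\omega_x-q_1\sigma_x|,\qquad \E|\zeta_x-\xi_x^{(1)}| .
\]
\end{lemma}

\begin{proof}
Adding $Y^{(1)}$ to the conditioning that defines $\xi^{(2),\rho}_z$ does not change it. Therefore
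\[
\E[\xi_z^{(1),\rho}\xi_z^{(2),\rho*}]=\E[\xi_z^{(1),\rho}\Theta_z^*]=q_\rho(\lambda_1)I .
\]
The stationary fields $\Theta_z\xi_z^{(2)*}$ and $\xi_z^{(1)}\xi_z^{(2)*}$ thus have means $q_2I$ and $q_1I$. They are functions of i.i.d.\ variables. By the ergodic theorem, we can choose $r_0$ so that their averages over $B(x,r_0)$ are within $\delta/2$ of these means in $L^1$.

Let $\phi^\infty$ be the lexicographically least element of the $\Gamma$-orbit of $(\xi_z^{(2)})_{z\in B(x,r_0)}$. By regularity it is a function of $Y^{(2)}$. Choose $\sigma^\infty\in\Gamma$ measurably with $\xi_z^{(2)}=\sigma^\infty\phi_z^\infty$ on the ball. With $(\phi^\infty,\sigma^\infty,\xi^{(1)})$ in place of $(\phi,\sigma,\zeta)$, all four quantities are at most $\delta/2$.

Let $\phi_{x,z}$ be the conditional mean of $\phi_z^\infty$ given $Y^{(2)}_{B(x,R_0)}$. Let $\sigma_x$ be a most likely value of $\sigma^\infty$ given $(\theta,Y^{(2)})$ in $B(x,R_0)$. As $R_0,\rho\to\infty$, the triple $(\phi,\sigma,\zeta)$ converges in $L^1$ to $(\phi^\infty,\sigma^\infty,\xi^{(1)})$.
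\end{proof}

\section{Two uses of a small increase in the signal}\label{sec:margin}

Suppose $f$ is a polynomial of degree $k$ in the observations, and resample each observation with probability $s$. The conditional mean of $f$ is a polynomial of degree at most $k$ in $s$. Its values at small $s$ therefore determine its value at $s=1$, which corresponds to entirely new data. The following lemma does this approximately for every bounded $f$, and without knowing $\theta$.

\begin{lemma}\label{lem:fresh}
Let $0<\lambda_-<\lambda_+\le1$ and $\eps>0$. Let $Y^-$ be thinned to level $\lambda_-$ from observations $Y^+$ at level $\lambda_+$. There are finitely many $c_i\in{\mathbb C}$, and fields $\tilde Y^i$ generated from $(Y^+,Y^-)$ by a fixed random rule applied independently at each edge, with the following property.

For every contraction-valued function $f$ of finitely many observations, $\hat f=\sum_ic_if(\tilde Y^i)$ satisfies
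\[
\Big\|\,\E[\hat f\mid\theta,Y^-]-\E[f(Y^-)\mid\theta]\,\Big\|_{2d}\le\eps .
\]
Moreover $|\hat f|\le A:=\sum_i|c_i|$, and $A$ does not depend on $f$.
\end{lemma}

\begin{proof}
Working entry by entry and adjusting $\eps$, we may assume that $f$ is scalar and $|f|\le1$.

\emph{Partial resampling.} Let $Q_\pm(y|g)=\nu_{\lambda_\pm}(yg^{-1})$ be the law of an observation given $\theta_x^{-1}\theta_y=g$. These matrices are invertible by \eqref{eq:assume}. Let $D(y|y')>0$ be the thinning kernel, and put $k_0(y,\tilde y|y')=D(y|y')D(\tilde y|y')$. Let $k_1$ be the unique real solution of
\[
\sum_{y'}k_1(y,\tilde y|y')Q_+(y'|g)=Q_-(y|g)Q_-(\tilde y|g)\qquad\text{for all }y,\tilde y,g .
\]
Summing over $\tilde y$ and using invertibility gives $\sum_{\tilde y}k_1(y,\tilde y|y')=D(y|y')$.

Since $k_0>0$, the kernel $k^t=e^{-t}k_0+(1-e^{-t})k_1$ is positive for $t$ in some interval $(0,t_0)$. For such $t$, draw $\tilde Y(t)$ at each edge from $k^t(Y^-,\cdot\,|Y^+)/D(Y^-|Y^+)$.

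Fix $\theta$. At one edge, let $\Pi$ be expectation under $Q_-(\cdot|\theta_x^{-1}\theta_y)$, and let $\mathsf K$ be the transition operator from $Y^-$ to $\tilde Y(0)$. It preserves that law. The transition operator from $Y^-$ to $\tilde Y(t)$ is
\[
e^{-t}\mathsf K+(1-e^{-t})\Pi=\mathsf K\big(e^{-t}I+(1-e^{-t})\Pi\big).
\]
Taking tensor products over the edges read by $f$, we get
\begin{equation}\label{eq:resample}
\E[f(\tilde Y(t))\mid\theta,Y^-]=(\mathsf K^\otimes P_tf)(Y^-).
\end{equation}
Here $P_t$ is the semigroup that resamples each coordinate at rate one. The operator $\mathsf K^\otimes$ fixes constants and has norm one on $L^{2d}$.

\emph{Continuation.} The semigroup $P_t$ has spectral gap one, so $\|P_tf-\E[f|\theta]\|_{2d}\le2e^{-t/d}$. Choose $t_*>0$ making this at most $\eps/2$.

We use a theorem of Stein \cite[Chapter III]{St}: a symmetric Markov semigroup extends holomorphically, with norm at most one on $L^{2d}$, to the open sector of half-angle $90^\circ/d$ around the positive axis. Let $\Omega$ be a bounded connected open subset of this sector containing $t_*$ and an open interval $I_0\subset(0,t_0)$.

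In the Hilbert space of square integrable holomorphic functions on $\Omega$, point evaluations are continuous. Those at points of $I_0$ span a dense subspace of the dual, since a function vanishing on $I_0$ is zero. Hence there are finitely many $t_i\in I_0$ and $c_i\in{\mathbb C}$ with
\[
\Big|F(t_*)-\sum_ic_iF(t_i)\Big|\le\frac\eps2\sup_\Omega|F|
\]
for all bounded holomorphic $F$. Apply this to the pairing of $P_tf$ with a unit vector of the dual of $L^{2d}$. We obtain $\|\sum_ic_iP_{t_i}f-\E[f|\theta]\|_{2d}\le\eps$ for every $\theta$. Set $\tilde Y^i=\tilde Y(t_i)$ and use \eqref{eq:resample}.
\end{proof}

A first consequence is that a positive average correlation spreads to all pairs.

\begin{lemma}\label{lem:links}
If $\lambda>\lambda_\pi$, there are $a>0$ and infinitely many integers $r$ such that
\[
\tau_{B(x,4r)}(x,y;\lambda)\ge a\qquad\text{whenever }\|x-y\|\le3r .
\]
\end{lemma}

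\begin{proof}
We first show that correlations can be chained. Suppose that $\tau_\Lambda(x,y;\lambda_-)$ and $\tau_\Lambda(y,z;\lambda_-)$ are at least $a'$, and let $f,h$ be the corresponding posterior means. Lemmas~\ref{lem:basic}(i) and \ref{lem:fresh}, with $\eps=a'^2/2$, give
\[
\E\<f(Y^-)\hat h,X_{xz}\>\ge\tau_\Lambda(x,y;\lambda_-)\,\tau_\Lambda(y,z;\lambda_-)-\eps\ge a'^2/2 .
\]
The statistic $f(Y^-)\hat h$ is a randomized function of $Y_\Lambda^+$ of norm at most $A$. By Cauchy--Schwarz,
\begin{equation}\label{eq:chain}
\tau_\Lambda(x,z;\lambda_+)\ge\big(a'^2/(2A)\big)^2 .
\end{equation}
This bound does not depend on $\Lambda,x,y,z$.

Fix $\lambda_0\in(\lambda_\pi,\lambda)$. Choose $a_0>0$ so that $M_r(\lambda_0)\ge2a_0$ for infinitely many $r$, and so that $\tau_{\{u,w\}}(u,w;\lambda_0)\ge a_0$ for neighbors $u,w$. The latter is possible by \eqref{eq:assume}. For such an $r$, some $o\in\Lambda_r$ has at least $a_0r^d$ partners $y$ with $\tau_{\Lambda_r}(o,y;\lambda_0)\ge a_0$. Let $F$ be the set of their displacements $y-o$. By translation invariance, $\tau_{B(u,r)}(u,u+v;\lambda_0)\ge a_0$ for all $u\in\Z^d$ and $v\in F$.

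Take a cube of diameter $3r$ containing $x$ and $y$. Join two of its points $u,w$ if they are neighbors or if $u+F$ meets $w+F$. Along a shortest path $u_0,u_1,\dots$ from $x$ to $y$, the sets $u_{2i}+F$ are disjoint. They lie in a cube with at most $(5r)^d$ points, so the path has at most $2\cdot5^d/a_0$ steps.

Thus $x$ and $y$ are joined by a chain of at most $4\cdot5^d/a_0$ pairs, each with $\tau_{B(x,4r)}\ge a_0$ at level $\lambda_0$. Divide $[\lambda_0,\lambda]$ into $\lceil4\cdot5^d/a_0\rceil$ intervals and apply \eqref{eq:chain} successively.
\end{proof}

The second tool is a form of reverse hypercontractivity \cite{Bor,MOS}. Appendix~\ref{app:reverse} gives a short proof.

\begin{lemma}\label{lem:reverse}
Let $(Z_e^{(1)},Z_e^{(2)})$ be finitely many i.i.d.\ pairs, whose law has full support on $\G^2$. There is an integer $k$, depending only on this law, such that
\[
\P(E_1\cap E_2)\ge\big(\P(E_1)\P(E_2)\big)^k
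\]
whenever $E_1$ is determined by $Z^{(1)}$ and $E_2$ by $Z^{(2)}$.
\end{lemma}

\section{Synchronizing the block spins}\label{sec:walls}

Fix $\lambda>\lambda_\pi$ and regular levels $\lambda_1<\lambda_2$ in $(\lambda_\pi,\lambda)$. Thin the observations $Y$ to $Y^{(2)}$, and these to $Y^{(1)}$. Recall that $0<q_1\le q_2$.

Regularity allows us to compare two block spins accurately, but only by reading data at an uncontrolled distance. The next result reduces that distance to twice the range of the comparison.

\begin{proposition}\label{prop:main}
Let $\alpha>0$. For all sufficiently small $\delta$, the block spins of Lemma~\ref{lem:spins} have the following property. There is $N\ge R_0$ such that, whenever $\|x-y\|\le N$, some function of $(Y,Y^{(2)})$ in $B(x,2N)$ equals $\sigma_x^*\sigma_y$ with probability at least $1-\alpha$.
\end{proposition}

It suffices to find a randomized estimator, since the most likely value given the data does at least as well. The rest of this section constructs one.

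\medskip
\noindent{\bf Constants.} The order of the choices matters. Let $\gamma\in(0,2]$ be the least distance between distinct elements of $\Gamma$, and put
\[
\kappa=q_1^2\gamma^2/20,\qquad C_0=d\,12^d,\qquad C_1=d\,3^{d+1},\qquad K_0=4C_1+2C_0(C_1+1).
\]
\begin{enumerate}
\item Take $a$ from Lemma~\ref{lem:links} at level $\lambda_2$. Take $k$ from Lemma~\ref{lem:reverse} for the noise variables of $Y^{(1)}$ and $Y^{(2)}$.
\item Apply Lemma~\ref{lem:fresh} to $(Y^+,Y^-)=(Y,Y^{(2)})$ with $\eps=a\kappa/(2\sqrt{K_0})$. Put $b=A/a$ and $c=\kappa^2/(C_0b^2)$. Fix an integer $J\ge1$ with $2^J\kappa\ge b+1$.
\item Take an integer $K\ge\max(4^JK_0,2/c)$, large enough for Claim~\ref{cl:list}. It depends only on the preceding constants.
\item Let $\delta>0$ be any number with
\begin{equation}\label{eq:delta}
4\delta^{1/(2d)}\le\kappa/(2\sqrt{K_0}),\qquad 6C_1\delta\le\kappa K^{-d},
\end{equation}
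and apply Lemma~\ref{lem:spins}. Then take $r\ge2R_0$ from Lemma~\ref{lem:links}.
\item Since $\lambda_1$ is regular, $\xi_z^{(1)*}\xi_{z'}^{(1)}$ is a function of $Y^{(1)}$. Choose $R$ so that
\[
\Psi_{zz'}=\E\big[\xi_z^{(1)*}\xi_{z'}^{(1)}\mid Y^{(1)}_\Lambda\big]
\]
is within $\delta$ of it in $L^2$ whenever $\|z-z'\|\le3r$ and $\Lambda\supset B(z,R)$. Put $N=R+7r$.
\end{enumerate}
Now fix $x,y$ with $\|x-y\|\le N$, and let $\Lambda=B(x,2N)$.

\medskip
\noindent{\bf Accurate estimates.} Let $u,u'\in B(x,N+2r)$ with $\|u-u'\|\le2r$. Averages below run over $z\in B(u,r_0)$ and $z'\in B(u',r_0)$. Let $\hat H_{uu'}$ be an element of $\Gamma$ nearest to
\[
q_1^{-2}\avg_{z,z'}\phi_{u,z}\Psi_{zz'}\phi_{u',z'}^* .
\]
Call the pair \emph{inaccurate} if $\avg|\Psi_{zz'}-\zeta_z^*\zeta_{z'}|>\kappa$. Call it \emph{unmatched} if $|\omega_u-q_1\sigma_u|>\kappa$ or $|\omega_{u'}-q_1\sigma_{u'}|>\kappa$. By Markov's inequality, these events have probabilities at most $3\delta/\kappa$ and $2\delta/\kappa$.

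If neither occurs, the average defining $\hat H_{uu'}$ is within $\kappa$ of $\omega_u^*\omega_{u'}$. It is then within $3\kappa<q_1^2\gamma/2$ of $q_1^2\sigma_u^*\sigma_{u'}$, so the estimate is correct. Hence
\begin{equation}\label{eq:single}
\P(\hat H_{uu'}\ne\sigma_u^*\sigma_{u'})\le5\delta/\kappa .
\end{equation}
By gauge symmetry, inaccuracy is determined by finitely many of the variables $Z^{(1)}$.

\medskip
\noindent{\bf The coarse grid.} Partition $\Z^d$ into cells $rv+\{0,\dots,r-1\}^d$. If $x,y$ share a cell, \eqref{eq:single} proves the proposition. Otherwise let $V$ be a cube of least diameter containing the indices of their cells. Mark a point $x_v$ in each cell $v\in V$, including $x$ and $y$ among the marks. All marks lie in $B(x,N+2r)$.

The edges of $V$ are the \emph{coarse edges}. For $e=(v,w)$ put
\[
H_e=\sigma_{x_v}^*\sigma_{x_w},\qquad \hat H_e=\hat H_{x_vx_w}.
\]
A variable attached to $e$ is \emph{local} if it is determined by $\theta$ and the fields $Y,Y^{(1)},Y^{(2)},\tilde Y^i$ in $B(x_v,5r)$. Being unmatched is local. Being inaccurate need not be.

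Sort the coarse edges into $C_0$ classes by their direction and their base modulo $12$. Local variables in one class are independent, also conditionally on $(\theta,Y^{(2)})$.

\medskip
\noindent{\bf Tests.} Let $f_{zz'}=\E[X_{zz'}\mid Y^{(2)}_{B(z,4r)}]$ and $\tau_{zz'}=\E|f_{zz'}|^2$. For $e=(v,w)$ define
\[
U_e=\avg_{z,z'}\tau_{zz'}^{-1}\,\phi_{x_v,z}\,\hat f_{zz'}\,\phi_{x_w,z'}^*,\qquad
\beta_e=\big|\E[U_e\mid\theta,Y^{(2)}]-q_2^2H_e\big| .
\]
Both are local. Since $\tau_{zz'}\ge a$, we have $|U_e|\le b$ and $\beta_e\le b+1$. By Lemmas~\ref{lem:basic}(i) and \ref{lem:fresh}, $\E[U_e\mid\theta,Y^{(2)}]$ is within $\eps/a$ of $s_{x_v}^*s_{x_w}$ in $L^{2d}$. Also $\|s_u-q_2\sigma_u\|_{2d}\le2\delta^{1/(2d)}$. Therefore
\begin{equation}\label{eq:bias}
\|\beta_e\|_{2d}\le\eps/a+4\delta^{1/(2d)}\le\kappa/\sqrt{K_0}.
\end{equation}

Call two coarse edges adjacent if their bases are at distance at most one. Fix a coarse edge $e_0$ and an integer $\ell\ge K$. A \emph{wall} is a connected set of $\ell$ coarse edges containing $e_0$. We cover walls as in the theory of greedy lattice animals \cite{CGGK}.

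\begin{claim}\label{cl:cover}
For each integer $1\le K'\le\ell$ there is a family $\cS(K')$ of at most $\exp(C_1\ell/K')$ sets, each of at most $C_1K'^{\,d-1}\ell$ coarse edges, such that every wall lies in one of them.

Let $\cB$ be a random set for which the events $\{e\in\cB\}$ are local and have probability at most $K'^{-d}$. Then, for $S\in\cS(K')$ and $t\ge0$,
\[
\P\big(\#(\cB\cap S)\ge2C_1\ell/K'+C_0t\big)\le\exp(-t).
\]
\end{claim}

\begin{proof}
A wall can be traversed by a walk of $2\ell$ steps from $e_0$, with pauses allowed. Tile the coarse grid by cubes of side $K'$, and record the cube containing the current base at times $0,K',2K',\dots$. There are at most $3\ell/K'$ records, with $3^d$ choices for each after the first. Let $S$ consist of the coarse edges based in the recorded cubes and their neighbors. This gives the family.

H\"older's inequality over the $C_0$ classes gives
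\[
\E\exp\big(\#(\cB\cap S)/C_0\big)\le\exp\big(2K'^{-d}\,\#S/C_0\big).
\]
Markov's inequality finishes the proof.
\end{proof}

The errors of $\hat H$ may be strongly dependent. Nevertheless, the true labels can be confined to short lists.

\begin{claim}\label{cl:list}
If $K$ is large enough, there are sets $\cL_S\subset\Gamma^S$, $S\in\cS(K)$, determined by $Y^{(2)}_\Lambda$, such that
\[
\sum_S\#\cL_S\le\exp(c\ell/2),\qquad
\P\big(H|_S\notin\cL_S\text{ for some }S\big)\le5\exp(-\ell/K).
\]
\end{claim}

\begin{proof}
Put $t=k(C_1+1)\ell/K$ and $D=(2C_1+1)\ell/K+2C_0t$. With ${\rm dist}$ the Hamming distance, define
\[
\cL_S=\Big\{h\in\Gamma^S:\ \P\big({\rm dist}(\hat H|_S,h)\le D\mid Y^{(2)}_\Lambda\big)\ge\exp(-t)\Big\}.
\]
The probability is over the thinning from $Y^{(2)}$ to $Y^{(1)}$. Summing it over $h$ gives the volume of a Hamming ball of radius $D$. So, for large $K$,
\[
\#\cL_S\le\exp(t)\,\big(3C_1K^{d-1}\ell\,\#\Gamma/D\big)^D .
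\]
It follows that $\sum_S\#\cL_S\le\exp(C\ell K^{-1}\log K)$, with $C$ depending only on $d$, $k$ and $\#\Gamma$. We choose $K$ so that $CK^{-1}\log K\le c/2$.

Fix $S$, and let $E_1$ be the event that at most $\ell/K$ of its edges are inaccurate. By \eqref{eq:delta} their expected number is at most $\ell/(2K)$, so $\P(E_1)\ge1/2$. The event $E_1$ is determined by $Z^{(1)}$. Since $(Z^{(1)},Z^{(2)})$ is independent of $\theta$, the event
\[
E_2=\big\{\P(E_1\mid\theta,Y^{(2)})<2\exp(-t)\big\}
\]
is determined by $Z^{(2)}$. Lemma~\ref{lem:reverse} gives
\[
2\exp(-t)\ge\P(E_1\cap E_2)\ge(\P(E_2)/2)^k,
\]
so $\P(E_2)\le4\exp(-t/k)$.

Let $E_3$ be the event that at least $D-\ell/K$ edges of $S$ are unmatched. By Claim~\ref{cl:cover} and \eqref{eq:delta}, $\P(E_3)\le\exp(-2t)$. Hence $\P(E_3\mid\theta,Y^{(2)})\le\exp(-t)$, except with probability $\exp(-t)$.

On $E_1\setminus E_3$ we have ${\rm dist}(\hat H|_S,H|_S)\le D$. Thus, except with probability $5\exp(-t/k)$,
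\[
\P\big({\rm dist}(\hat H|_S,H|_S)\le D\mid\theta,Y^{(2)}\big)\ge\exp(-t).
\]
Given $(\theta,Y^{(2)})$, the labels $H$ are fixed and the law of $\hat H$ depends only on $Y^{(2)}_\Lambda$. The last display therefore says that $H|_S\in\cL_S$. Take a union bound over $S$.
\end{proof}

\begin{claim}\label{cl:bias}
With probability at least $1-J\exp(-\ell/K)$, every wall $W$ has $\sum_{e\in W}\beta_e\le2\kappa\ell$.
\end{claim}

\begin{proof}
For $0\le j<J$, let $\cB_j=\{e:\beta_e>2^j\kappa\}$ and $K_j=4^jK_0\le K$. By \eqref{eq:bias}, $\P(e\in\cB_j)\le K_j^{-d}$. Apply Claim~\ref{cl:cover} with $K'=K_j$ and $t=(C_1+1)\ell/K_j$, and take a union bound over $\cS(K_j)$. Except with probability $\exp(-\ell/K)$, every wall has
\[
\#(\cB_j\cap W)\le K_0\ell/(2K_j)=4^{-j}\ell/2 .
\]
Now sum the inequality $\beta_e\le\kappa+\sum_{j<J}2^j\kappa\,{\bf 1}\{e\in\cB_j\}$ over $e\in W$.
\end{proof}

Let $\theta'$ be a conditionally independent copy of $\theta$, given the fields $Y$, $Y^{(2)}$ and $\tilde Y^i$ in $\Lambda$. Define $\sigma'$ and $H'$ from $(\theta',Y^{(2)})$ by the same rules as $\sigma$ and $H$. Our estimator is ${\sigma'_x}^*\sigma'_y$.

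Say that $e$ \emph{disagrees} if $H_e\ne H'_e$. The pairs $(H_e,\hat H_e)$ and $(H'_e,\hat H_e)$ have the same law, so \eqref{eq:single} gives
\begin{equation}\label{eq:small}
\P(e\text{ disagrees})\le10\delta/\kappa .
\end{equation}

\begin{claim}\label{cl:wall}
The probability that some wall consists of disagreeing edges is at most $(2J+12)\exp(-\ell/K)$.
\end{claim}

\begin{proof}
Call $\theta$ \emph{good} if $H|_S\in\cL_S$ for all $S$ and the conclusion of Claim~\ref{cl:bias} holds. This is a property of $(\theta,Y^{(2)}_\Lambda)$. Each of $\theta,\theta'$ fails to be good with probability at most $(J+5)\exp(-\ell/K)$.

Call $h,h'\in\Gamma^S$ \emph{rivals} if they differ on every edge of some wall inside $S$. Choose such a wall $W$ as a function of the unordered pair, and put
\[
\Delta(h,h')=\sum_{e\in W}\<U_e,h_e-h'_e\>=-\Delta(h',h).
\]
Condition on $(\theta,Y^{(2)})$ with $\theta$ good, and let $h'$ be a rival of $h=H|_S$. For unitary matrices, $\<h_e,h_e-h'_e\>=|h_e-h'_e|^2/2$. Hence
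\[
\E[\Delta(h,h')\mid\theta,Y^{(2)}]\ge\tfrac12q_2^2\gamma^2\ell-2\sum_{e\in W}\beta_e\ge6\kappa\ell .
\]
The summands are bounded by $2b$ and are conditionally independent within each class. Hoeffding's lemma and H\"older's inequality give
\[
\P\big(\Delta(h,h')\le0\mid\theta,Y^{(2)}\big)\le\exp\Big(-\frac{(6\kappa\ell)^2}{2C_0\ell(2b)^2}\Big)\le\exp(-c\ell).
\]
Say that $\theta$ \emph{loses} if it is good and $\Delta(H|_S,h')\le0$ for some $S$ and some rival $h'\in\cL_S$. The lists are fixed by our conditioning. So $\theta$ loses with probability at most $\exp(-c\ell/2)\le\exp(-\ell/K)$. The same bound holds for $\theta'$, which has the same joint law with the data.

Suppose both copies are good and some wall disagrees. That wall lies in some $S$, and $H|_S,H'|_S$ are rivals in $\cL_S$. By antisymmetry of $\Delta$, one of the copies loses. Adding the probabilities proves the claim.
\end{proof}

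\begin{proof}[Proof of Proposition~\ref{prop:main}]
Let $v,w\in V$ index the cells of $x,y$, and suppose ${\sigma'_x}^*\sigma'_y\ne\sigma_x^*\sigma_y$. Then the disagreeing edges separate $v$ from $w$ in $V$. Let $W$ be a minimal separating subset, and let $\ell=\#W$.

The set $W$ is connected, by the following standard argument \cite{Tim}. It is the edge boundary between two connected sets, so every cycle meets it an even number of times. The edges of a unit square are pairwise adjacent, so each component of $W$ meets every unit square evenly. Unit squares generate the cycle space, so each component meets every cycle evenly. But any two edges of $W$ lie on a cycle containing no other edge of $W$. They therefore belong to the same component.

It follows that the endpoints of $W$ lie in a cube $\square$ of diameter $\ell$. If $V$ has diameter greater than $\ell$, then $V\setminus\square$ is connected because $d\ge2$, so $v$ or $w$ lies in $\square$. Whatever the diameter of $V$, some edge $e_0\in W$ is thus based within distance $\ell$ of $v$ or $w$.

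By \eqref{eq:small} and Claim~\ref{cl:wall}, for every $\ell_0\ge K$ the error probability is at most
\[
\sum_{\ell<\ell_0}2d(2\ell+1)^d\,\frac{10\delta}{\kappa}
+\sum_{\ell\ge\ell_0}2d(2\ell+1)^d(2J+12)\exp(-\ell/K).
\]
The constants $\kappa,J,K$ were chosen before $\delta$. Take $\ell_0$ so that the second sum is at most $\alpha/2$. For all small $\delta$, so is the first.
\end{proof}

\section{Proofs of Theorems \ref{thm:alg}, \ref{thm:limit} and \ref{thm:slab}}\label{sec:proofs}

Proposition~\ref{prop:main} produces a new synchronization problem whose errors are rare and finitely dependent. A variant of the multiscale scheme of \cite{AMMSS} solves it; see Appendix~\ref{app:decode}. The distance between two edges is the distance between their bases.

\begin{lemma}\label{lem:decode}
For each $d\ge2$ there are $\alpha_0,C>0$ and a linear-time algorithm with the following property. Its input is a labeling of the edges of a cube in $\Z^d$ by elements of $\Gamma$, and its output is a labeling $\hat\sigma$ of the vertices.

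Suppose the input equals $\sigma_v^{-1}\sigma_w$ on every edge $(v,w)$ outside a random set $\cE$. Suppose each edge lies in $\cE$ with probability at most $\alpha\le\alpha_0$, and the restrictions of $\cE$ to any two sets at distance at least $5$ are independent. Then there is a random $g\in\Gamma$ with $\P(\sigma_v\ne g\hat\sigma_v)\le C\alpha$ for every $v$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Lemma~\ref{lem:basic}(ii) gives $q(\lambda-)>0$. By Lemma~\ref{lem:regular}, choose regular $\lambda_1<\lambda_2$ in $(\lambda_\pi,\lambda)$ with $q_2^2\ge q(\lambda-)^2-\eta/3$. Let $\alpha\le\alpha_0$ be small, and take $\delta\le\alpha$ and $N$ from Proposition~\ref{prop:main}. By translation invariance, its estimators and the templates are given by fixed finite tables.

An \emph{anchor} is a point $u\in N\Z^d$ with $B(u,2N)\subset\Lambda_n$. The anchors form a cube in $N\Z^d$. The algorithm has four steps.
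\begin{enumerate}
\item Thin $Y$ to $Y^{(2)}$.
\item For each edge $(u,u')$ of the anchor grid, estimate $\sigma_u^*\sigma_{u'}$ by Proposition~\ref{prop:main}.
\item Apply Lemma~\ref{lem:decode} to these estimates, obtaining $\hat\sigma_u$ at each anchor.
\item For each $x$ such that $u=N\lfloor x/N\rfloor$ is an anchor, compute the estimate $h$ of $\sigma_u^*\sigma_x$ and output $T_x=\hat\sigma_uh\,\phi_{x,x}$. Output $T_x=0$ at the other vertices.
\end{enumerate}
The running time is $O(n^d)$.

An error on the edge $(u,u')$ in step 2 is determined by the variables in $B(u,2N)$. These balls are disjoint for anchors at distance at least $5N$, so Lemma~\ref{lem:decode} applies. Together with Lemma~\ref{lem:spins}, it gives
\[
\E|gT_x-\xi_x^{(2)}|\le2(C+1)\alpha+\delta\le(2C+3)\alpha
\]
for all $x$ at distance more than $3N$ from $\Z^d\setminus\Lambda_n$. The element $g$ cancels in $T_x^*T_y$, and all matrices involved are contractions. So, for two such vertices,
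\[
\E|T_x^*T_y-X_{xy}|^2\le\E|\xi_x^{(2)*}\xi_y^{(2)}-X_{xy}|^2+8(2C+3)\alpha .
\]
Choose $\alpha$ so that the last term is at most $\eta/3$. By Lemma~\ref{lem:basic}(ii), the first term on the right is at most $1-q_2^2+\eta/3$ once $\|x-y\|$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
The case $\lambda<\lambda_\pi$ follows from the definition, and there the estimate $0$ is asymptotically optimal. For $\lambda>\lambda_\pi$, the upper bound follows from Lemma~\ref{lem:basic}(ii). The lower bound follows from Theorem~\ref{thm:alg}, which covers all but a vanishing fraction of pairs. Finally, the monotone function $q$ has at most countably many discontinuities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slab}]
Run the same algorithm with the anchors restricted to a square in $N\Z^2\times\{0\}^{d-2}$ containing $N\lfloor x/N\rfloor$ and $N\lfloor y/N\rfloor$. Use Lemma~\ref{lem:decode} in dimension two. The error bound is proved as before, and only observations within distance $2N$ of the plane are read.
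\end{proof}

\appendix

\section{Proof of Lemma \ref{lem:regular}}\label{app:regular}

Write $Y_{-e}$ for all observations except $Y_e$. Let $p_e$ be the law of $Y_e$ given $Y_{-e}$, and let $p_e^R$ be its law given $(Y_{-e},\theta_{B(0,R)^c})$. With $|\cdot|$ the Euclidean norm on probability vectors, put
\[
\Delta_e(\lambda)=\lim_{R\to\infty}\E|p_e^R-p_e|^2 .
\]
This decreasing limit depends on $e$ only through its direction.

Let $\Lambda$ be a box, $\partial\Lambda$ its outer vertex boundary, and $F$ the set of edges touching $\Lambda$. Let $I(\lambda)$ be the mutual information between $Y_F$ and $\theta_{\partial\Lambda}$. Then $0\le I(\lambda)\le\#\partial\Lambda\,\log\#\G$.

To differentiate $I$, give each edge its own level. Each conditional law of $Y_e$ considered here has the form $p=\lambda_e\mu+(1-\lambda_e)u$, where $u=1/\#\G$ and $\mu$ does not depend on $\lambda_e$. The derivative of its entropy in $\lambda_e$ is $-\Phi(p)/\lambda_e$, where
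\[
\Phi(p)=\sum_y(p(y)-u)\log p(y).
\]
The Hessian of $\Phi$ is diagonal, with entries $1/p(y)+u/p(y)^2\ge1$.

Let $p_e^{\rm f}$ and $p_e^{\rm w}$ be the laws of $Y_e$ given $Y_{F\setminus e}$ and given $(Y_{F\setminus e},\theta_{\partial\Lambda})$. The first is a conditional mean of the second. The chain rule for entropy and strong convexity give
\[
I'(\lambda)=\frac1\lambda\sum_{e\in F}\E\big[\Phi(p_e^{\rm w})-\Phi(p_e^{\rm f})\big]
\ge\frac12\sum_{e\in F}\E|p_e^{\rm w}-p_e^{\rm f}|^2
\ge\frac12\sum_{e\in F}\Delta_e(\lambda).
\]
For the last step, note that $p_e^{\rm w}$ is also the law given $(Y_{-e},\theta_{\Lambda^c})$. So $p_e^{\rm f},p_e,p_e^R,p_e^{\rm w}$ is a martingale for large $R$. Integrate over $\lambda$, divide by $\#\Lambda$ and let the box grow. We find that, for almost every $\lambda\in(0,1)$, $\Delta_e(\lambda)=0$ for all $e$.

Fix such a $\lambda$, and now let $F$ be any finite edge set. Let $P$ and $P^R$ be the laws of $Y_F$ given $Y_{F^c}$ and given $(Y_{F^c},\theta_{B(0,R)^c})$. Both assign mass at least $((1-\lambda)u)^{\#F}$ to every configuration. Since $\Delta_e=0$, the differences of their one-coordinate conditional laws therefore tend to zero in probability at every configuration. These conditional laws determine the ratios of the masses of configurations differing in one coordinate. Hence $P^R-P\to0$ in probability.

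Write $\nabla\theta=(\theta_x^{-1}\theta_y)_{(x,y)}$. By \eqref{eq:assume} the channel from $(\nabla\theta)_F$ to $Y_F$ is invertible, so the same convergence holds for the two conditional laws of $(\nabla\theta)_F$. By Bayes' formula it persists when $Y_F$ is added to both conditionings, since the likelihoods are bounded below. Letting $R\to\infty$, we conclude that $\nabla\theta$ has the same law given $\cT$ as given $Y$.

A bounded function $f$ that is invariant under global shifts is a function of $(\nabla\theta,Y)$. If it is also $\cT$-measurable, then $f=\E[f\mid\cT]=\E[f\mid Y]$ almost surely. \qed

\section{Proof of Lemma \ref{lem:reverse}}\label{app:reverse}

We prove that $\E(FG)^k\ge(\E F\,\E G)^k$ for nonnegative $F=F(Z^{(1)})$ and $G=G(Z^{(2)})$. Taking indicators gives the lemma. By conditioning on one pair at a time, it suffices to treat a single pair. We may assume $\E F=\E G=1$.

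Let $c_0>0$ be the smallest atom of the law of the pair, and put $s=\max|F-1|$ and $t=\max|G-1|$. Then
\[
\E[FG-1]=\E[(F-1)(G-1)]\ge-st .
\]
Because $F-1$ has mean zero, $\max F\ge1+c_0s$. Likewise $\max G\ge1+c_0t$. Both maxima are attained together with probability at least $c_0$, so
\[
\E(FG-1)_+^2\ge c_0^3(s+t)^2\ge4c_0^3st .
\]
For $h\ge0$ and integers $k\ge2$, we have $h^k\ge1+k(h-1)+\binom k2(h-1)_+^2$. Therefore
\[
\E(FG)^k\ge1-kst+2k(k-1)c_0^3st\ge1
\]
as soon as $k\ge1+1/(2c_0^3)$. \qed

\section{Proof of Lemma \ref{lem:decode}}\label{app:decode}

Put $j=d\,5^d$, $L=20j$ and $C_*=2d(2L)^d$. Any set of more than $j$ edges contains two at distance at least $5$. Denote the input by $(h_{vw})$.

If the cube has side less than $2L$, treat it as one block. Otherwise divide its side into intervals with lengths in $[L,2L)$, and use their products as blocks. In each block $V$, find by exhaustive search a vertex labeling $s$ that violates as few equations $s_v^{-1}s_w=h_{vw}$ as possible. For the analysis, let $\sigma_V$ be the most frequent value of $u_v=\sigma_vs_v^{-1}$ in $V$.

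If there is one block, output $s$ and take $g=\sigma_V$. Otherwise, for adjacent blocks $V,V'$, let $h_{VV'}$ be the most frequent value of $s_vh_{vw}s_w^{-1}$ over the edges from $V$ to $V'$. Apply the algorithm recursively to these labels, and output $\hat\sigma_v=\hat\sigma_Vs_v$. The successive grids shrink geometrically, so the running time is linear.

We claim that $h_{VV'}=\sigma_V^{-1}\sigma_{V'}$ if $V\cup V'$ contains at most $j$ edges of $\cE$. In that case $\sigma$, and hence $s$, violates at most $j$ equations in $V$. So $u$ changes across at most $2j$ edges of $V$.

Join two independent uniform vertices of $V$ by changing one coordinate at a time. Each segment lies on a uniformly random line of its direction, and there are at least $L$ such lines because $d\ge2$. The two values of $u$ thus differ with probability at most $2j/L$. Consequently $u=\sigma_V$ on at least a fraction $1-2j/L$ of $V$.

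Among the lines of $V$ pointing toward $V'$, at most a fraction $2j/L$ contain a change of $u$. At most a fraction $2j/L$ carry a constant value other than $\sigma_V$. The same holds in $V'$. So $s_vh_{vw}s_w^{-1}=\sigma_V^{-1}\sigma_{V'}$ on all but a fraction $9j/L<1/2$ of the crossing edges, which proves the claim.

Let $\cE'$ be the set of pairs of adjacent blocks containing more than $j$ edges of $\cE$. It contains all errors of the new labeling and satisfies the same independence hypothesis. A pair of blocks has at most $C_*$ edges, so it lies in $\cE'$ with probability at most $(C_*\alpha)^2$. This is at most $\alpha/2$ for $\alpha\le\alpha_0:=1/(2C_*^2)$. Hence the error bound at depth $i$ of the recursion is $2^{-i}\alpha$.

If a block contains no error, then $\sigma_v=\sigma_Vs_v$ throughout it. So $\sigma_v=g\hat\sigma_v$ unless one of the successive blocks containing $v$ has an error. This has probability at most $\sum_{i\ge0}C_*2^{-i}\alpha=2C_*\alpha$. \qed

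\begin{thebibliography}{99}

\bibitem{AB} E. Abbe and E. Boix-Adser\`a, \emph{An information-percolation bound for spin synchronization on general graphs}, Ann. Appl. Probab. 30 (2020).

\bibitem{AMMSS} E. Abbe, L. Massouli\'e, A. Montanari, A. Sly and N. Srivastava, \emph{Group synchronization on grids}, Math. Stat. Learn. 1 (2018); arXiv:1706.08561.

\bibitem{AGK} R. Ahlswede, P. G\'acs and J. K\"orner, \emph{Bounds on conditional probabilities with applications in multi-user communication}, Z. Wahrsch. Verw. Gebiete 34 (1976).

\bibitem{Bor} C. Borell, \emph{Positivity improving operators and hypercontractivity}, Math. Z. 180 (1982).

\bibitem{CGGK} J. T. Cox, A. Gandolfi, P. S. Griffin and H. Kesten, \emph{Greedy lattice animals I: upper bounds}, Ann. Appl. Probab. 3 (1993).

\bibitem{EA} A. El Alaoui, \emph{Efficient $\Z_2$ synchronization on $\Z^d$ under symmetry-preserving side information}, arXiv:2106.02111.

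\bibitem{EM} A. El Alaoui and A. Montanari, \emph{On the computational tractability of statistical estimation on amenable graphs}, Probab. Theory Related Fields 181 (2021).

\bibitem{GS} C. Garban and T. Spencer, \emph{Continuous symmetry breaking along the Nishimori line}, J. Math. Phys. 63 (2022); arXiv:2109.01617.

\bibitem{GM} G. R. Grimmett and J. M. Marstrand, \emph{The supercritical phase of percolation is well behaved}, Proc. Roy. Soc. London A 430 (1990).

\bibitem{LHV} J. Liu, R. van Handel and S. Verd\'u, \emph{Second-order converses via reverse hypercontractivity}, Math. Stat. Learn. 2 (2020).

\bibitem{MMRU} C. M\'easson, A. Montanari, T. Richardson and R. Urbanke, \emph{The generalized area theorem and some of its consequences}, IEEE Trans. Inform. Theory 55 (2009).

\bibitem{MS} A. Moitra and M. Saks, \emph{A polynomial time algorithm for lossy population recovery}, FOCS 2013.

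\bibitem{MOS} E. Mossel, K. Oleszkiewicz and A. Sen, \emph{On reverse hypercontractivity}, Geom. Funct. Anal. 23 (2013).

\bibitem{Nis} H. Nishimori, \emph{Internal energy, specific heat and correlation function of the bond-random Ising model}, Progr. Theoret. Phys. 66 (1981).

\bibitem{PWBM} A. Perry, A. S. Wein, A. S. Bandeira and A. Moitra, \emph{Message-passing algorithms for synchronization problems over compact groups}, Comm. Pure Appl. Math. 71 (2018); arXiv:1610.04583.

\bibitem{PW} Y. Polyanskiy and Y. Wu, \emph{Application of the information-percolation method to reconstruction problems on graphs}, Math. Stat. Learn. 2 (2020).

\bibitem{St} E. M. Stein, \emph{Topics in Harmonic Analysis Related to the Littlewood--Paley Theory}, Princeton University Press, 1970.

\bibitem{Tim} \'A. Tim\'ar, \emph{Boundary-connectivity via graph theory}, Proc. Amer. Math. Soc. 141 (2013).

\end{thebibliography}
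\end{document}
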